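# Active Hypothesis Testing: From Chernoff-Stein to Hoeffding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active hypothesis testing with a fixed horizon $N$ and an inconclusive decision is studied. The optimal misclassification exponent is known when the probability $\epsilon$ of not declaring the true hypothesis decays subexponentially. Here, for almost every finite model, the optimal misclassification probability itself is determined up to a constant factor, uniformly over $e^{-Nr_0}\le\epsilon\le 1/2$ for some $r_0>0$. In particular, the trade-off between the two error exponents is found on an interval, where it has a single-letter form. One deterministic experiment selection strategy, which depends on neither $N$ nor $\epsilon$, attains the bound. Maximizing the expected confidence, previously proposed as a heuristic, is shown to be second-order optimal.

## I. Introduction

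An agent who tests several hypotheses can often choose each experiment after seeing the outcomes of the earlier ones. Kartik, Nayyar and Mitra [1] studied an agent who performs $N$ experiments and then either names a hypothesis or abstains. The true hypothesis must be named with probability at least $1-\epsilon$, and the probability of naming a false one is to be minimized. They showed that the minimum $\gamma_N^*$ has exponent $\min_i D^*(i)$, where $D^*(i)$ is Chernoff's max-min divergence, provided that $\epsilon$ vanishes subexponentially.

This exponent leaves the main design questions open. It does not depend on $\epsilon$, so it does not say what a reduction in abstentions costs. It is also attained by strategies that perform very differently at finite horizons, which led [1] to propose heuristics. Passive binary testing has sharp answers to such questions, due to Hoeffding and Strassen. We obtain their counterparts for active testing of several hypotheses.

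Our main result is that, for every model outside a closed set of measure zero,
$$
-\log\gamma_N^*=N\min_i\mathcal E_i\!\left(\frac{q^2}{2N}\right)+\frac12\log N+O(1),\qquad \Phi(-q)=\epsilon, \tag{1}
$$
uniformly over $e^{-Nr_0}\le\epsilon\le1/2$. Here $\Phi$ is the standard normal distribution function and $\mathcal E_i$ is a single-letter function. For $\epsilon=e^{-Nr}$, formula (1) gives the exact exponent trade-off and its polynomial prefactor. For fixed $\epsilon$, it gives a three-term expansion. It also covers every regime in between.

The lower bound compares an arbitrary strategy with the best allocation of experiments in hindsight. We construct a causal rule that stays within an essentially bounded distance of this benchmark. We then estimate its error probabilities through a family of complex exponential martingales.

Section I-A reviews related work and Section I-B fixes notation. Section II formulates the problem, Section III states the results, and Section IV proves them. Section V discusses strategy design, and Section VI concludes.

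### A. Prior Work

For passive binary testing, the exponent trade-off is due to Hoeffding [6] and the fixed-error expansion to Strassen [5]. Refinements appear in [7]–[9]. With two hypotheses and several experiments, adaptivity does not improve the trade-off [10]; see also [11].

With more hypotheses, adaptivity can improve the exponent [12]. For a forced decision, the optimal exponent has been described by a limit of multistage problems [13] and by a differential game [14]. Neither description is single-letter.

The closest works are [1]–[3]. The journal paper [2] gives deterministic adaptive strategies that attain $D^*(i)$, again for subexponential $\epsilon$. The paper [3] gives bounds that match up to logarithmic terms for verifying a system of identical components. There, a weighted sum of log-likelihood ratios is an i.i.d. sum under every strategy, a property that general models lack.

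The idea of keeping the competing log-likelihood ratios balanced appears in [3]. In Chernoff's sequential setting [4], [15], it goes back to Keener [16] and Lalley and Lorden [17]; see also [18]. The multivariate Rényi quantities below are those used in the comparison of experiments [19]. Matching a Gaussian quantile to a rate function, as in (1), is a device from saddlepoint approximation [20].

### B. Notation

We write $\Delta\mathcal A$ for the simplex over a finite set $\mathcal A$, $\|\cdot\|$ for the $\ell^1$ norm, and $\iota=\sqrt{-1}$. Probability and expectation under hypothesis $i$ are $\mathbb P_i$ and $\mathbb E_i$. Unless stated otherwise, the positive constants $C,c$ and the constants in $O(\cdot)$ depend only on the model and the prior. They may change from line to line.

## II. Problem Formulation

The hypothesis $H\in\mathcal H=\{1,\dots,M\}$, with $M\ge 2$, has a strictly positive prior $\rho_1$. The sets $\mathcal U$ of experiments and $\mathcal Y$ of observations are finite, and $|\mathcal Y|\ge2$.

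At time $n$, a strategy $g$ selects $U_n$ from the information $I_n=(U_{1:n-1},Y_{1:n-1})$. The observation $Y_n$ is then drawn from $p_H^{U_n}$. After $N$ steps, an inference strategy $f$ outputs $\hat H_N\in\mathcal H\cup\{\varnothing\}$. Both strategies may be randomized. As in [1], put
$$
\psi_N(i)=\mathbb P_i[\hat H_N\ne i],\qquad \phi_N(i)=\mathbb P[\hat H_N=i\mid H\ne i],\qquad \gamma_N=\sum_i(1-\rho_1(i))\phi_N(i).
$$
The main problem and its sub-problem are
$$
\gamma_N^*=\inf_{f,g}\{\gamma_N:\ \psi_N(i)\le\epsilon\text{ for all }i\}, \tag{P1}
$$
$$
\phi_N^*(i)=\inf_{f,g}\{\phi_N(i):\ \psi_N(i)\le\epsilon\}. \tag{P2}
$$

## III. Main Results

The first two assumptions are those of [1]. Assumption 1 is in force throughout. Assumption 2 is needed only for achievability in (P1).

**Assumption 1.** All probabilities $p_i^u(y)$ are positive.

**Assumption 2.** For every $u$, the distributions $p_1^u,\dots,p_M^u$ are distinct.

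For a hypothesis $i$, define the following vectors, indexed by $j\ne i$:
$$
\lambda^i(u,y)=\Big(\log\frac{p_i^u(y)}{p_j^u(y)}\Big)_j,\qquad d^i_u=\big(D(p_i^u\|p_j^u)\big)_j,\qquad L^i_n=\sum_{t=1}^n\lambda^i(U_t,Y_t).
$$
Let $T_n^i=\min_{j\neq i}L_n^i(j)$, and let
$$
D^*(i)=\max_{\alpha\in\Delta\mathcal U}\min_{j\ne i}\sum_u\alpha(u)d_u^i(j)=\min_{\beta\in\Delta(\mathcal H\setminus\{i\})}\max_u\ \beta\cdot d^i_u .
$$

**Definition 1.** Hypothesis $i$ is *regular* if this game has optimal strategies $\alpha^*,\beta^*$, with supports $S,J$, such that:

- (a) the matrix $\mathbf D=(d^i_u(j))_{j\in J,u\in S}$ is square and invertible;
- (b) $\beta^*\cdot d^i_u<D^*(i)$ for $u\notin S$, and $\sum_u\alpha^*(u)d_u^i(j)>D^*(i)$ for $j\notin J$;
- (c) $V_i:=\sum_u\alpha^*(u)\operatorname{Var}_{Y\sim p_i^u}[\beta^*\cdot\lambda^i(u,Y)]>0$.

**Assumption 3.** Every hypothesis is regular.

Lemma 1 shows that Assumptions 2 and 3 hold for almost every model.

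**Definition 2.** For $0\le s\le1$ and $r\ge0$, let
$$
G_i(s)=\min_{\beta\in\Delta(\mathcal H\setminus\{i\})}\max_{u}\ \Big\{-\log\sum_y p_i^u(y)^{1-s}\prod_{j\ne i}p_j^u(y)^{s\beta(j)}\Big\},
$$
$$
\mathcal E_i(r)=\sup_{0<s\le1}\frac{G_i(s)-(1-s)r}{s}.
$$
With $q\ge0$ defined by $\Phi(-q)=\epsilon$, let
$$
\Pi_N(i)=N^{-1/2}\exp\{-N\mathcal E_i(q^2/(2N))\}.
$$

**Definition 3 (Tracking).** For a regular hypothesis $i$, let
$$
\zeta_n(u)=\frac{(\mathbf D^{-1}L_n^i|_J)(u)}{\alpha^*(u)},\qquad u\in S .
$$
The *tracking rule for $i$* selects $U_{n+1}\in\arg\min_{u\in S}\zeta_n(u)$. The strategy $\bar g$ applies, at each step, the tracking rule of the current maximum likelihood hypothesis. Ties are broken in a fixed order.

The numerator of $\zeta_n(u)$ measures how often $u$ has been used in terms of the evidence actually received. Tracking keeps these effective counts proportional to $\alpha^*$.

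**Theorem 1 (Lower bound).** *Let $i$ be regular. There are $r_0,K_1,N_0>0$ such that, for $N\ge N_0$ and $e^{-Nr_0}\le\epsilon\le1/2$, all strategies with $\psi_N(i)\le\epsilon$ satisfy*
$$
\phi_N(i)\ge \Pi_N(i)/K_1 .
$$

**Theorem 2 (Upper bound).** *There are $r_0,K_2,N_0>0$ such that the following hold for $N\ge N_0$ and $e^{-Nr_0}\le\epsilon\le1/2$.*

*a) If $i$ is regular, the tracking rule for $i$ and a threshold test on $T_N^i$ achieve $\psi_N(i)\le\epsilon$ and $\phi_N(i)\le K_2\Pi_N(i)$.*

*b) Under Assumptions 2 and 3, the strategy $\bar g$ and threshold tests on $T_N^1,\dots,T_N^M$ achieve these bounds for all $i$ simultaneously.*

Under Assumptions 1–3, the two theorems give (1). They also show that not knowing which hypothesis to verify costs only a constant factor.

**Corollary 1.** *Under Assumptions 1–3, fix $0<r\le r_0$ and take $\epsilon=e^{-Nr}$. If $s_i(r)$ is the maximizer in $\mathcal E_i(r)$, then*
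$$
-\log\gamma_N^*=\min_i\Big\{N\mathcal E_i(r)+\frac{\log N}{2s_i(r)}\Big\}+O_r(1).
$$
*For fixed $\epsilon\in(0,1/2]$,*
$$
-\log\gamma_N^*=\min_i\big\{ND^*(i)-q\sqrt{NV_i}\big\}+\tfrac12\log N+O_\epsilon(1).
$$

*Proof.* By Lemma 2 below, $\mathcal E_i$ is smooth for small $r>0$, with derivative $-(1-s_i(r))/s_i(r)$. The same lemma gives $\mathcal E_i(r)=D^*(i)-\sqrt{2rV_i}+O(r)$. For $\epsilon=e^{-Nr}$ we have $q^2/2=Nr-\frac12\log N+O_r(1)$. Substituting in (1) gives both statements. ∎

## IV. Proof of Main Results

### A. Supporting Lemmas

**Lemma 1.** *Assumptions 2 and 3 hold outside a closed Lebesgue-null set of models.*

*Proof.* The models form a connected open set, namely a product of open simplices. We may therefore discard the zero sets of finitely many nonzero analytic functions. This immediately handles Assumption 2.

Fix $i$. The entries of the matrix $d=(d_u^i(j))$ can be varied independently. We may thus assume that every square submatrix of $d$ is invertible, even after a row or a column of ones has been appended to $d$.

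Take optimal $\alpha^*,\beta^*$ with supports $S,J$. Let $S'\supseteq S$ and $J'\supseteq J$ be the experiments and alternatives whose payoffs equal $D^*(i)$. The matrix $[d_{J'\times S},\mathbf 1]$ has the null vector $(\alpha^*,-D^*(i))$, so $|J'|\le|S|$. Likewise $|S'|\le|J|$. Hence $S'=S$ and $J'=J$ have equal sizes, which gives (a) and (b).

The vector $\beta^*$ is proportional to $\operatorname{adj}(\mathbf D^{\mathsf T})\mathbf 1$. For each pair $S,J$ of equal size and each $u\in S$, the variance of $(\operatorname{adj}(\mathbf D^{\mathsf T})\mathbf 1)\cdot\lambda^i(u,Y)|_J$ is analytic in the model. It is positive when $\mathbf D$ is diagonal with positive diagonal. Discarding its zero set gives (c). ∎

From now on, fix a regular $i$ and drop it from the notation. Vectors indexed by $J$ are extended by zeros. Regularity gives two inequalities:
$$
\max_{u\in S}v\cdot d_u\ge c\|v\|\quad\text{if }v\in\mathbb R^{M-1},\ \textstyle\sum_jv(j)=0,\ v\ge0\text{ off }J, \tag{2}
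$$
$$
\min_{j\in J}\sum_uv(u)d_u(j)\le-c\|v\|\quad\text{if }v\in\mathbb R^{\mathcal U},\ \textstyle\sum_uv(u)=0,\ v\ge0\text{ off }S. \tag{3}
$$
To prove (2), suppose that the maximum is nonpositive. Averaging with $\alpha^*$ and using (b) shows that $v=0$ off $J$ and that $v\cdot d_u=0$ on $S$. Then $v=0$ by (a). Compactness of the unit sphere gives (2). Averaging with $\beta^*$ proves (3) in the same way.

**Lemma 2.** *On a complex disc around $0$ there are analytic functions $G(z)$ and $w(z)\in\mathbb C^J$, real for real $z$, with $w(0)=0$, $\sum_jw_j(z)=z$ and*
$$
\sum_yp_i^u(y)e^{-w(z)\cdot\lambda(u,y)}=e^{-G(z)}\qquad\text{for all }u\in S. \tag{4}
$$
*For all small $s\ge0$, we have $G_i(s)=G(s)=sD^*-s^2V/2+O(s^3)$. Moreover, with $r(s)=G(s)-sG'(s)$,*
$$
\mathcal E_i(r(s))=r(s)+G'(s), \tag{5}
$$
*and for $s>0$ the unique maximizer in $\mathcal E_i(r(s))$ is $s$.*

*Proof.* The function
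$$
h_u(z,\beta)=-z^{-1}\log\sum_yp_i^u(y)e^{-z\beta\cdot\lambda(u,y)}
$$
is analytic near $z=0$, and $h_u(0,\beta)=\beta\cdot d_u$. Consider the equations $h_u(z,\beta)=\gamma$ for $u\in S$ and $\sum_j\beta(j)=1$, in the unknowns $\beta\in\mathbb C^J$ and $\gamma$.

At $z=0$ they have the solution $(\beta^*,D^*)$. Their Jacobian is invertible, because $\mathbf D$ is invertible and $\mathbf D\alpha^*=D^*\mathbf 1$. The implicit function theorem gives an analytic solution $(\beta(z),\gamma(z))$. Put $w(z)=z\beta(z)$ and $G(z)=z\gamma(z)$.

For small $s>0$, the vector $\beta(s)$ is a probability vector, and $h_u(s,\beta(s))<\gamma(s)$ for $u\notin S$. Also $\nabla_\beta h_u=d_u+O(s)$ uniformly on the simplex. By (2), every probability vector $\beta$ satisfies
$$
\max_{u\in S}h_u(s,\beta)\ge\gamma(s)+(c-Cs)\|\beta-\beta(s)\|.
$$
Thus $G_i(s)=G(s)$. Expanding (4) and averaging with $\alpha^*$ gives the Taylor expansion.

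Choose a small $s_1>0$ with $G''<0$ on $[0,s_1]$. On $(0,s_1]$, the objective defining $\mathcal E_i(r)$ has derivative $(r-r(s))/s^2$, and $r(s)$ is strictly increasing. For small $r$, its maximum on this interval is therefore (5), which tends to $D^*$ as $r\to0$.

Finally, $G_i(s)/s$ is nonincreasing, because the expression in braces in Definition 2 is concave in $s$ and vanishes at $0$. So the objective is at most $G(s_1)/s_1<D^*$ for $s\ge s_1$, and such $s$ cannot be optimal when $r$ is small. ∎

We next study tracking along a single sample path. Suppose that the first $m$ experiments are arbitrary and that all later ones follow the tracking rule for $i$. For $m\le n'\le n$, define
$$
R(n',n)=\sum_{u\in S}\Big\|\sum_{t=n'+1}^n\mathbf 1\{U_t=u\}\big(\lambda(u,Y_t)-d_u\big)\Big\|,
$$
$$
\Omega_n=\max_{m\le n'\le n}\{R(n',n)-\kappa(n-n')\},\qquad Z_n=\max_u\zeta_n(u)-\min_u\zeta_n(u).
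$$
Here $\kappa>0$ is a small constant. The constants in the next two proofs do not depend on $\kappa$, which is fixed after them.

Since $\mathbf D\alpha^*=D^*\mathbf 1$, the coordinates of $L_n$ in $J$ differ from one another by $O(Z_n)$. Hence
$$
|v\cdot L_n|\le C\|v\|Z_n\qquad\text{if }v\in\mathbb C^J,\ \textstyle\sum_jv(j)=0. \tag{6}
$$

**Lemma 3 (Balance).** *If $\kappa$ is small and $C_1\geq 2$ is large, then for $n\ge C_1m$ and $j\in J$,*
$$
Z_n\le C(1+\Omega_n),\qquad |T_n-L_n(j)|\le C(1+\Omega_n).
$$

*Proof.* Let $\bar\zeta_n=\sum_u\alpha^*(u)\zeta_n(u)$, and let $k_u(n',n)$ count the uses of $u$ at steps $n'+1,\dots,n$. The vector $\mathbf D^{-1}d_u|_J$ is the unit vector of $u$. Therefore
$$
\alpha^*(u)\big(\zeta_n(u)-\zeta_{n'}(u)\big)=k_u(n',n)+O(R(n',n)),\qquad \bar\zeta_n-\bar\zeta_{n'}=n-n'+O(R(n',n)). \tag{7}
$$

Let $u$ maximize $\zeta_n$. If $u$ was used after time $m$, let $n'+1$ be its last use. The rule ensures that $\zeta_{n'}(u)\le\bar\zeta_{n'}$. By (7), for small $\kappa$,
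$$
\zeta_n(u)-\bar\zeta_n\le C-(n-n')+CR(n',n)\le C(1+\Omega_n)-(n-n')/2 .
$$
If $u$ was not used after time $m$, the same bound holds with $n'=m$ and an extra term $Z_m\le Cm$. This term is absorbed by $-(n-m)/2$ when $C_1$ is large. Since $Z_n\le C(\zeta_n(u)-\bar\zeta_n)$, the first claim follows.

Now (7) gives $k_u(m,n)=n\alpha^*(u)+O(1+m+\Omega_n+\kappa n)$. Consequently
$$
L_n=n\sum_u\alpha^*(u)d_u+O(1+m+\Omega_n+\kappa n).
$$
By (b), for small $\kappa$ and large $C_1$, every coordinate outside $J$ is at least $\min_{j\in J}L_n(j)-C(1+\Omega_n)$. Together with (6), this proves the second claim. ∎

To compare different strategies, we realize them on one probability space. For each $u$, draw an independent table of i.i.d. observations from $p_i^u$. A strategy that selects $u$ reads the next unread entry of that table. This produces the correct law under $\mathbb P_i$.

For an allocation $a\in\mathbb Z_{\ge0}^{\mathcal U}$, let $L[a]$ be the sum of the vectors $\lambda$ over the first $a(u)$ entries of each table $u$. Define
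$$
T^*=\max_{\|a\|=N}\ \min_{j\ne i}L[a](j).
$$
Every strategy satisfies $T_N\le T^*$.

Now run tracking from time $0$ to time $N$. Let $W$ be the supremum, over $u$ and $n\ge0$, of
$$
\Big\|\sum_{\text{first }n\text{ unread entries }y\text{ of table }u}(\lambda(u,y)-d_u)\Big\|-\kappa n .
$$
The variable $W$ is independent of $I_{N+1}$. It has an exponential tail by Hoeffding's inequality.

**Lemma 4 (Comparison with hindsight).** *For tracking with $m=0$ and small $\kappa$,*
$$
T_N\le T^*\le T_N+C(1+\Omega_N+W).
$$

*Proof.* The triangle inequality gives $\Omega_n\le2\Omega_N+2\kappa(N-n)$. Apply Lemma 3 at times $n$ and $N$, and use (7). For $u\in S$ this gives
$$
k_u(n,N)=\alpha^*(u)(N-n)+O\big(1+\Omega_N+\kappa(N-n)\big).
$$
For small $\kappa$, it follows that
$$
N-n\le C\big(1+\Omega_N+k_u(n,N)\big). \tag{8}
$$

Let $A$ be the allocation made by tracking, let $a$ be any allocation with $\|a\|=N$, and put $v=a-A$. We estimate $L[a]-L_N$ one table at a time.

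If $v(u)>0$, the additional entries contribute $v(u)d_u$, with an error of norm at most $W+\kappa v(u)$.

If $v(u)<0$, the omitted entries are those read from table $u$ after some time $n$ with $k_u(n,N)=|v(u)|$. They contribute $v(u)d_u$, with an error of norm at most $\Omega_N+\kappa(N-n)$.

Using (8), we obtain
$$
\Big\|L[a]-L_N-\sum_uv(u)d_u\Big\|\le C(1+\Omega_N+W)+C\kappa\|v\| .
$$
Since $A$ vanishes off $S$, inequality (3) applies to $v$. Hence
$$
\min_jL[a](j)\le\max_{j\in J}L_N(j)+C(1+\Omega_N+W)-(c-C\kappa)\|v\| .
$$
Choose $\kappa$ with $C\kappa\le c$ and apply Lemma 3. ∎

Fix $\kappa$, and condition on an arbitrary history of the first $m$ steps. For small $s\ge0$, let $\mathbb P^s$ be the law under which, after time $m$, experiment $u$ has outcome distribution
$$
p_i^u(y)e^{-w(s)\cdot\lambda(u,y)+G(s)}.
$$
This is a probability distribution by (4). Unread table entries keep their original law. Put
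$$
X_n=w'(s)\cdot L_n-nG'(s),\qquad\sigma^2=-G''(s),\qquad\omega(y)=\frac1{1+y^2}.
$$

**Lemma 5 (Normal approximation).** *There are $c_0,s_1>0$, with $\mathbb E e^{c_0W}<\infty$, such that the following holds when $C_1$ is large. For $s\in[0,s_1]$, $N\ge\max(C_1m,1)$ and $x\in\mathbb R$,*
$$
\mathbb E^s\big[e^{c_0\Omega_N}\omega(X_N-x)\big]\le\frac{C(1+m)}{\sqrt N}, \tag{9}
$$
$$
\Big|\mathbb P^s[X_N\le x]-\Phi\Big(\frac{x}{\sigma\sqrt N}\Big)\Big|\le\frac{C(1+m)}{\sqrt N}. \tag{10}
$$

*Proof.* Let $\delta\in(0,1]$ be small, and put $Q_n=\sup_x\mathbb P^s[|X_n-x|\le1/\delta]$. Until $\delta$ is fixed in Step 3, no constant depends on it.

*Step 1: controlling $\Omega_n$.* The quantity $R(n-l,n)$ is the maximum of a fixed number of sums of $l$ bounded terms. Under $\mathbb P^s$, each term has conditional mean $O(s)$. Hoeffding's lemma shows that, for $c_0$ and $s_1$ small,
$$
\mathbb E^s\big[e^{c_0R(n-l,n)}\mid I_{n-l+1}\big]\le Ce^{c_0\kappa l/2}. \tag{11}
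$$
Bound $e^{c_0\Omega_n}$ by $\sum_l e^{c_0(R(n-l,n)-\kappa l)}$. Since $X$ has bounded increments,
$$
\omega(\delta(X_n-x))\le C(1+l)^2\omega(\delta(X_{n-l}-x)).
$$
Also $\mathbb E^s\omega(\delta(X_{n-l}-x))\le CQ_{n-l}$. With $\pi_l=(1+l)^2e^{-c_0\kappa l/2}$, we conclude that
$$
\mathbb E^s\big[e^{c_0\Omega_n}\omega(\delta(X_n-x))\big]\le C\sum_{l=0}^{n-m}\pi_lQ_{n-l}. \tag{12}
$$

*Step 2: an exact identity.* For small real $t$, write
$$
w(s+\iota t)=w(s)+\iota tw'(s)+t^2v(t),\qquad G(s+\iota t)=G(s)+\iota tG'(s)+t^2\Gamma(t).
$$
Here $v$ is analytic, its coordinates sum to zero, and $\Gamma(t)=\sigma^2/2+O(t)$.

The right side of (4) is the same for all $u\in S$. Successive conditioning therefore gives
$$
\mathbb E^se^{-\iota tX_n-t^2v(t)\cdot L_n}=A_n(t):=e^{-\iota tX_m-t^2v(t)\cdot L_m-(n-m)t^2\Gamma(t)} .
$$
We have $X_m=O(m)$ and $L_m=O(m)$. For $n\ge C_1m$ with $C_1$ large, and for $|t|\le\delta$, it follows that
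$$
|A_n(t)|\le e^{-cnt^2},\qquad |A_n(t)-e^{-n\sigma^2t^2/2}|\le C(m|t|+n|t|^3)e^{-cnt^2}. \tag{13}
$$

For $|\tau|\le1$, define the smooth random function
$$
a_n(\tau)=\frac{e^{-\delta^2\tau^2v(\delta\tau)\cdot L_n}-1}{\tau}.
$$
Then
$$
\mathbb E^se^{-\iota\delta\tau X_n}=A_n(\delta\tau)-\mathbb E^s\big[e^{-\iota\delta\tau X_n}\tau a_n(\tau)\big]. \tag{14}
$$
By (6) and Lemma 3, the $C^2$ norms of $a_n$ and $\tau a_n$ are at most
$$
C\delta^2Z_n(1+\delta^2Z_n)^2e^{C\delta^2Z_n}\le C\delta^2e^{c_0\Omega_n}.
$$

Fix an even Schwartz probability density $\chi$ that is positive on $[-1,1]$ and whose Fourier transform $\hat\chi$ is supported in $[-1,1]$. For example, normalize the squared Fourier transform of an even nonnegative bump function on $[-1/2,1/2]$. Two integrations by parts show that, for $b(\tau)=a_n(\tau)$ or $b(\tau)=\tau a_n(\tau)$,
$$
\Big|\int\hat\chi(\tau)b(\tau)e^{\iota\delta\tau(x-X_n)}d\tau\Big|\le C\delta^2e^{c_0\Omega_n}\omega(\delta(X_n-x)). \tag{15}
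$$

*Step 3: the local bound.* We have $Q_n\le C\sup_x\mathbb E^s\chi(\delta(x-X_n))$. Fourier inversion and (12)–(15) give, for $n\ge\max(C_1m,1)$,
$$
Q_n\le\frac{C}{\delta\sqrt n}+C\delta^2\sum_{l=0}^{n-m}\pi_lQ_{n-l}.
$$
For smaller $n$, use $Q_n\le1$. Let $\bar Q=\max_{m\le n\le N}\sqrt{n+1}\,Q_n$, which is finite. Since $n+1\le(l+1)(n-l+1)$,
$$
\bar Q\le\max\big\{C\sqrt{1+m},\ C/\delta+C\delta^2\bar Q\big\}.
$$
Fix $\delta$ so that $C\delta^2\le1/2$. Then $\bar Q\le C\sqrt{1+m}$, and (12) proves (9).

*Step 4: the distribution function.* Let $F$ be the distribution function of $\chi$, and let $\tilde X\sim\mathcal N(0,N\sigma^2)$. We have $|F(\delta y)-\mathbf 1\{y\ge0\}|\le C\omega(y)$. By (9) and the bound on the density of $\tilde X$, it suffices to estimate
$$
\mathbb E^sF(\delta(x-X_N))-\mathbb EF(\delta(x-\tilde X))=\frac1{2\pi}\int\hat\chi(\tau)e^{\iota\delta\tau x}\,\frac{\mathbb E^se^{-\iota\delta\tau X_N}-e^{-N\sigma^2\delta^2\tau^2/2}}{\iota\tau}\,d\tau .
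$$
Substitute (14). By (15) and (9), the term containing $a_N$ is $O((1+m)/\sqrt N)$. By (13), the remaining term is at most
$$
C\int(m+Nt^2)e^{-cNt^2}dt\le C(1+m)/\sqrt N .
$$
This proves (10). ∎

### B. Tail Estimates for the Sub-problem

Let $\nu_N$ be the $\mathcal N(0,N\sigma^2)$ density, and put $\theta=NG'(s)$.

**Lemma 6.** *After decreasing $s_1$, the following holds for $s\in[0,s_1]$, $0\le m\le N$ and $x\in\mathbb R$. If tracking is used after time $m$, then $T=T_N$ satisfies*
$$
\Big|e^{Nr(s)}\mathbb P_i[T\le\theta+x\mid I_{m+1}]-\int_{-\infty}^xe^{sy}\nu_N(y)dy\Big|\le\frac{C(1+m)e^{Csm}e^{sx}}{\sqrt N}. \tag{16}
$$
*The same estimate holds for $T=T^*$ with $m=0$.*

*Proof.* First suppose that $N<C_1m$. The integral is at most $e^{sx}$. We also have
$$
\mathbf 1\{T\le\theta+x\}\le e^{s(\theta+x-T)}\le e^{sx+CsN}
$$
and $r(s)\le Cs$. These bounds imply (16).

Now let $N\ge C_1m$. Put $\Delta=C(1+\Omega_N+W)$, omitting $W$ when $T=T_N$. The coordinates of $w'(s)$ sum to one, so (6) and Lemmas 3 and 4 give $|T-\theta-X_N|\le\Delta$.

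The vector $w(s)-sw'(s)$ is $O(s^2)$ and its coordinates sum to zero. Hence
$$
\frac{d\mathbb P_i}{d\mathbb P^s}=e^{w(s)\cdot(L_N-L_m)-(N-m)G(s)}=e^{-Nr(s)+\eta}\,e^{sX_N+O(s^2\Delta)},
$$
where $\eta=O(sm)$ is determined by the first $m$ steps.

The difference between $e^{sX_N+O(s^2\Delta)}\mathbf 1\{T\le\theta+x\}$ and $e^{sX_N}\mathbf 1\{X_N\le x\}$ has absolute value at most
$$
e^{sX_N+Cs^2\Delta}\big(\mathbf 1\{|X_N-x|\le\Delta\}+Cs^2\Delta\,\mathbf 1\{X_N\le x\}\big).
$$
For small $s_1$, this is at most
$$
Ce^{sx}e^{c_0(\Omega_N+W)}\Big(\omega(X_N-x)+s^2\sum_{l\ge0}e^{-sl}\omega(X_N-x+l)\Big).
$$
By (9) and the independence of $W$, its expectation is $O((1+m)e^{sx}/\sqrt N)$.

The function $y\mapsto e^{sy}\mathbf 1\{y\le x\}$ has total variation at most $2e^{sx}$. By (10), $\mathbb E^s[e^{sX_N};X_N\le x]$ therefore equals the integral in (16), up to an error of the same order.

It remains to remove the factor $e^\eta$, which is $1$ when $s=0$. For $s>0$, the integral is at most $Ce^{sx}/(s\sqrt N)$, and $|e^\eta-1|\le Csm\,e^{Csm}$. This gives (16). ∎

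**Lemma 7.** *Suppose that $T$ satisfies (16) with $m=0$, for all small $s$ and with a constant independent of $N$. Then there are $K,r_0,N_0>0$ with the following property. For $N\ge N_0$ and $e^{-Nr_0}\le\epsilon\le1/2$, define $s$ by $Nr(s)=q^2/2$, and put $\mu=e^{-q^2/2}/\sqrt N$. Then $\mu e^{-\theta}=\Pi_N(i)$, and*
$$
\mathbb P_i[T\le\theta-K]\le\epsilon,\qquad\mathbb P_i[T\le\theta+K]\ge\epsilon+\mu,\qquad\mathbb E_i[e^{-T};T>\theta-K]\le C\mu e^{-\theta}.
$$

*Proof.* Since $q^2/2\le\log(1/\epsilon)\le Nr_0$, the parameter $s$ exists and is uniformly small when $r_0$ is small. The identity $\mu e^{-\theta}=\Pi_N(i)$ follows from (5).

Let $\Psi(z)=e^{z^2/2}\Phi(-z)$. For $z\ge0$ we have $|\Psi'(z)|\le C/(1+z^2)$. Also
$$
\int_{-\infty}^0e^{sy}\nu_N(y)dy=\Psi(s\sigma\sqrt N).
$$
From $r(s)=\frac12s^2\sigma^2(1+O(s))$ we get $s\sigma\sqrt N=q(1+O(s))$ and $s=O(q/\sqrt N)$. Consequently
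$$
|\Psi(s\sigma\sqrt N)-\Psi(q)|\le\frac{Csq}{1+q^2}\le\frac C{\sqrt N}.
$$
Since $e^{-q^2/2}\Psi(q)=\epsilon$, estimate (16) becomes
$$
\mathbb P_i[T\le\theta+x]=\epsilon+\mu\sqrt N\int_0^xe^{sy}\nu_N(y)dy+O\big((1+e^{sx})\mu\big). \tag{17}
$$

Suppose that $sK\le1$ and $N\ge K^2$. At $x=\pm K$, the middle term has the sign of $x$ and magnitude at least $cK\mu$. The error is at most $C\mu$. Neither $c$ nor $C$ depends on $K$. Choose $K\geq 2$ with $cK\ge C+1$, and then choose $r_0$ small enough that $s\le1/K$. This proves the first two bounds.

Subtracting two instances of (17) gives
$$
\mathbb P_i[\theta-K<T\le\theta-K+l]\le C\mu\, l\,e^{sl}\qquad\text{for }l\ge1.
$$
Multiply by $e^{-(\theta-K+l-1)}$ and sum over integers $l\ge1$. Since $s\le1/2$, this proves the third bound. ∎

### C. Proof of Theorem 1

Run any strategies with $\psi_N(i)\le\epsilon$ on the tables, using independent randomization if needed. For every $j\ne i$,
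$$
\mathbb P_j[\hat H_N=i]=\mathbb E_i\big[e^{-L_N(j)};\hat H_N=i\big]. \tag{18}
$$
The prior is positive and $T_N\le T^*$. Therefore
$$
\phi_N(i)\ge c\,\mathbb E_i\big[e^{-T^*};\hat H_N=i\big]\ge c\,e^{-\theta-K}\big(\mathbb P_i[T^*\le\theta+K]-\epsilon\big).
$$
By Lemmas 6 and 7 applied to $T^*$, the right side is at least $c\,e^{-K}\Pi_N(i)$. ∎

### D. Proof of Theorem 2

For part a), use tracking and declare $i$ exactly when $T_N>\theta-K$. Lemmas 6 and 7 give $\psi_N(i)\le\epsilon$. Together with (18), they give $\phi_N(i)\le C\Pi_N(i)$.

For part b), we show that $T_N$ under $\bar g$ satisfies the hypothesis of Lemma 7. Assumption 2 gives $b>0$ such that
$$
\sum_y\sqrt{p_i^u(y)p_j^u(y)}\le e^{-b}\qquad\text{for all }u\text{ and }j\ne i.
$$
Under any strategy, it follows that $\mathbb E_ie^{-L_m(j)/2}\le e^{-bm}$. So the maximum likelihood estimate after $m$ steps is wrong with probability at most $(M-1)e^{-bm}$.

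Let $g^{(m)}$ follow $\bar g$ for $m$ steps and track $i$ afterwards. Then $g^{(0)}$ is the tracking rule and $g^{(N)}=\bar g$. The strategies $g^{(m)}$ and $g^{(m+1)}$ coincide unless the estimate after $m$ steps is wrong. On that event, both satisfy (16) conditionally on their first $m+1$ steps, and the integral in (16) is the same for both.

Hence the values of $e^{Nr(s)}\mathbb P_i[T_N\le\theta+x]$ under these two strategies differ by at most
$$
Ce^{-bm}(2+m)e^{Cs(m+1)}e^{sx}/\sqrt N .
$$
For $Cs\le b/2$, these differences sum over $m$ to $O(e^{sx}/\sqrt N)$. Thus Lemma 7 applies to $\bar g$, for every $i$.

Let $\theta_i-K^{(i)}$ be the resulting thresholds. They are positive for large $N$. At most one of $T_N^1,\dots,T_N^M$ is positive, so at most one exceeds its threshold. Declare that hypothesis if it exists, and abstain otherwise. The bounds follow as in part a). ∎

## V. Discussion on Strategy Design

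The heuristic of [1] is to maximize $\sum_i\rho_1(i)J_N^g(i)$, where
$$
J_N^g(i)=\frac1N\,\mathbb E_i^g\Big[\log\frac{\rho_{N+1}(i)}{1-\rho_{N+1}(i)}-\log\frac{\rho_1(i)}{1-\rho_1(i)}\Big]
$$
is the expected confidence rate and $\rho_{N+1}$ is the final posterior. Lemma 4 explains why an expectation can control a tail probability: all strategies lie below one common random variable $T^*$.

**Proposition 1.** *Let Assumptions 1–3 hold.*

*a) The strategy $\bar g$, and every maximizer of $\sum_i\rho_1(i)J_N^g(i)$, satisfies $NJ_N^g(i)\ge ND^*(i)-C$ for all $i$.*

*b) Fix $\epsilon\in(0,1/2]$. Suppose that $NJ_N^g(i)\ge ND^*(i)-\Delta_N$ for all $i$, where $1\le\Delta_N=o(\sqrt N)$. Then, for large $N$, the strategy $g$ with suitable thresholds is feasible for (P1), and*
$$
\log(\gamma_N/\gamma_N^*)=O_\epsilon\big(\Delta_N^{1/2}N^{1/4}\big).
$$

*Proof.* The confidence increment is a weighted soft minimum of the $L_N(j)$, so it differs from $T_N$ by $O(1)$. Every strategy satisfies $\mathbb E_iT_N\le\mathbb E_i[\beta^*\cdot L_N]\le ND^*$.

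Suppose that tracking is used after time $m$. Inequality (11) with $s=0$ bounds the conditional mean of $\Omega_N$. Lemma 3 then gives
$$
\mathbb E_i[T_N\mid I_{m+1}]=ND^*+O(1+m),
$$
and this is trivial when $N<C_1m$. Comparing $g^{(m)}$ and $g^{(m+1)}$ as in Section IV-D yields $\mathbb E_i^{\bar g}T_N=ND^*+O(1)$. A maximizer does at least as well as $\bar g$ on average over $i$, and it exceeds $ND^*(i)$ by at most $O(1)$ for each $i$. This proves a).

For b), constants may depend on $\epsilon$. Lemma 4 gives $\mathbb E_iT^*\le ND^*+C$. Under $g$, the nonnegative variable $T^*-T_N$ thus has mean at most $C\Delta_N$. Here $s=O(N^{-1/2})$, so (17) and Markov's inequality give, for $0<y\le\sqrt N$,
$$
\mathbb P_i^g[T_N\le\theta-2y]\le\epsilon-\frac{cy-C}{\sqrt N}+\frac{C\Delta_N}{y}.
$$
The right side is at most $\epsilon$ when $y$ is a large enough multiple of $\Delta_N^{1/2}N^{1/4}$. With the threshold $\theta-2y$, identity (18) gives $\phi_N(i)\le e^{-\theta+2y}\le C\sqrt Ne^{2y}\Pi_N(i)$. Now apply Theorem 1. ∎

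Open-loop strategies attain $D^*(i)$ in (P2) [1]. In general they do not attain $\mathcal E_i(r)$. Let
$$
V_{ij}=\sum_u\alpha^*(u)\operatorname{Var}_{Y\sim p_i^u}[\lambda^i(u,Y)(j)].
$$

**Proposition 2.** *Let $i$ be regular and $\epsilon=e^{-Nr}$. As $r\to0$, the best exponent in (P2) of open-loop strategies, including randomized ones, is at most*
$$
D^*(i)-\sqrt{2r}\sum_j\beta^*(j)\sqrt{V_{ij}}+o(\sqrt r).
$$

*Proof.* Some allocation has probability at least $(N+1)^{-|\mathcal U|}$. Conditioning on it increases the error probabilities by at most a polynomial factor. Pass to a subsequence along which its proportions converge to some $\alpha$.

The change-of-measure converse for independent observations bounds the exponent by $\sum_u\alpha(u)D(\tilde p^u\|p_j^u)$, for any $j\neq i$ and any distributions with $\sum_u\alpha(u)D(\tilde p^u\|p_i^u)<r$. Taking $\tilde p^u=p_i^u$ and using (3), we may assume that $\alpha\to\alpha^*$ as $r\to0$.

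For $j\in J$, we have $V_{ij}>0$ because $D^*>0$. Take
$$
\tilde p^u(y)=p_i^u(y)\big[1-t\big(\lambda(u,y)(j)-d_u(j)\big)\big],\qquad t=(1-o(1))\sqrt{2r/V_{ij}} .
$$
The resulting bound is $\sum_u\alpha(u)d_u(j)-\sqrt{2rV_{ij}}+o(\sqrt r)$. Averaging over $j$ with $\beta^*$ completes the proof. ∎

By Minkowski's inequality, $\sqrt{V_i}\le\sum_j\beta^*(j)\sqrt{V_{ij}}$. The inequality is strict unless the centered log-likelihood ratios indexed by $J$ are positive multiples of one function on $S\times\mathcal Y$. Apart from that case, adaptivity strictly improves the exponent for every small $r>0$.

As an example, suppose that hypothesis $i$ says a system is sound, that alternative $u$ says component $u$ is faulty, and that experiment $u$ probes only that component. Then $\mathbf D$ is diagonal and $i$ is regular. Put
$$
c_u(t)=-\log\sum_yp_i^u(y)^{1-t}p_u^u(y)^t .
$$
Equation (4) gives $G_i^{-1}=\sum_uc_u^{-1}$ near zero. Tracking probes the component with the smallest log-likelihood ratio. For a uniform prior this is the rule of [3], and Theorems 1 and 2a) apply to it without requiring identical components.

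## VI. Conclusions

For almost every finite model, we determined the optimal misclassification probability up to a constant factor, from constant $\epsilon$ down to exponentially small $\epsilon$. A single deterministic strategy attains this order throughout the range, and the exponent trade-off has a single-letter form there.

The result has two limitations. First, it does not cover non-regular models, which include some symmetric ones. Second, the constant $r_0$ depends on the model and has not been made explicit. Some restriction on $r$ is needed for this formula. With one experiment and two alternatives, the optimal exponent in (P2) is the smaller of two Hoeffding exponents, whereas $\mathcal E_i$ uses a common $s$ for both. The two expressions differ where the Hoeffding curves cross with different slopes. The trade-off beyond $r_0$ is not determined here.

## References

[1] D. Kartik, A. Nayyar and U. Mitra, "Active hypothesis testing: Beyond Chernoff-Stein," *Proc. IEEE ISIT*, 2019. arXiv:1901.06795.

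[2] D. Kartik, A. Nayyar and U. Mitra, "Fixed-horizon active hypothesis testing," *IEEE Trans. Autom. Control*, 2022. arXiv:1911.06912.

[3] D. Kartik, A. Nayyar and U. Mitra, "Testing for anomalies: Active strategies and non-asymptotic analysis," *Proc. IEEE ISIT*, 2020. arXiv:2005.07696.

[4] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, 1959.

[5] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," *Trans. Third Prague Conf. Inf. Theory*, 1962.

[6] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, 1965.

[7] I. Csiszár and G. Longo, "On the error exponent for source coding and for testing simple statistical hypotheses," *Studia Sci. Math. Hungar.*, 1971.

[8] V. Lungu and I. Kontoyiannis, "Finite-sample expansions for the optimal error probability in asymmetric binary hypothesis testing," arXiv:2404.09605.

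[9] R. C. Yavas, V. Kostina and M. Effros, "Third-order analysis of channel coding in the small-to-moderate deviations regime," arXiv:2203.01418.

[10] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, 2009.

[11] Y. Polyanskiy and S. Verdú, "Binary hypothesis testing with feedback," *Information Theory and Applications Workshop*, 2011.

[12] S. Nitinawarat, G. K. Atia and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, 2013.

[13] J. Komiyama, T. Tsuchiya and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," *NeurIPS*, 2022.

[14] S. Vijayan, "Towards minimax optimal algorithms for active simple hypothesis testing," arXiv:2504.19014.

[15] M. Naghshvar and T. Javidi, "Active sequential hypothesis testing," *Ann. Statist.*, 2013.

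[16] R. Keener, "Second order efficiency in the sequential design of experiments," *Ann. Statist.*, 1984.

[17] S. P. Lalley and G. Lorden, "A control problem arising in the sequential design of experiments," *Ann. Probab.*, 1986.

[18] "Beyond KL divergence in sequential experiment design," arXiv:2612.34882.

[19] M. U. Farooq, T. Fritz, E. Haapasalo and M. Tomamichel, "Matrix majorization in large samples," arXiv:2301.07353.

[20] R. Lugannani and S. Rice, "Saddle point approximation for the distribution of the sum of independent random variables," *Adv. Appl. Probab.*, 1980.
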